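# Spectral proper orthogonal decomposition on finite groups: when quantum advantage survives dequantization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral proper orthogonal decomposition (SPOD) is principal component analysis adapted to time translations. Its quantum version has been dequantized for Fourier-sparse data. We study the same decomposition for data on an arbitrary finite group $G$, where the quantum algorithm finds the dominant energies with a number of queries independent of $G$. At a suitable inverse-polylogarithmic threshold and precision, we prove that the classical sample-and-query complexity equals the largest dimension of an irreducible representation of $G$, up to polylogarithmic factors. The lower bound holds even when a few modes carry 99% of the energy. Hence polylogarithmically many classical queries suffice exactly when $G$ has an abelian subgroup of polylogarithmic index. For the discrete Galilean group and the symmetric group, the query advantage is exponential at constant precision and the quantum circuits are efficient. For ordinary SPOD we remove the sparsity assumption: under energy concentration alone, precision $\epsilon$ takes classical time $\tilde O(1/\epsilon^2)$.

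## 1 Motivation

SPOD finds the energetic structures of a statistically stationary flow [1, 2]. It splits into one eigenproblem per frequency because stationarity is a symmetry. Other symmetries, such as reflections, Galilean boosts or the exchange of identical particles, split the covariance in the same way. Their use in modal analysis goes back at least to Sirovich [3].

In general, let a finite group $G$ act transitively on a set $\Omega$ of $N\ge2$ points, and fix $x_0\in\Omega$. The frequencies $k$ now label the irreducible unitary representations $\rho_k$ that occur in $\mathbb C^\Omega$. Let $d_k$ be the dimension of $\rho_k$ and $\mu_k\le d_k$ its multiplicity, so that $\sum_k\mu_kd_k=N$. Choose a $d_k\times\mu_k$ isometry $E_k$ onto the vectors fixed by the stabilizer of $x_0$. The Fourier transform

$$\hat f_k=\sqrt{d_k/N}\sum_{x\in\Omega}f(x)A_k(x),\qquad A_k(gx_0)=(\rho_k(g)E_k)^\dagger, \tag{1}$$

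is unitary, and each $A_k(x)$ has operator norm one.

The data $Q\in\mathbb R^{M\times L\times\Omega}$ consist of $M$ variables in $L$ blocks. Transforming each $Q_{ml*}$ gives matrices $\hat Q_k\in\mathbb C^{M\mu_k\times Ld_k}$. The *energies* $\lambda_{k,1}\ge\lambda_{k,2}\ge\cdots$ are the eigenvalues of $C_k=\hat Q_k\hat Q_k^\dagger$. By Schur's lemma, the group-averaged covariance is $\bigoplus_kC_k\otimes I/d_k$. Each mode is therefore a $d_k$-dimensional family, spanned by one structure and its symmetric copies, with total energy $\lambda_{k,r}$. Ordinary SPOD is the case $G=\Omega=\mathbb Z_N$. We write

$$D=\max_kd_k,\qquad \mu=\max_k\mu_k .$$

When $G$ acts on itself, $\mu=D$ is the largest dimension of any irreducible representation of $G$.

Erle, Halpenny, Mengaldo and Luongo [4] gave a quantum algorithm for ordinary SPOD, qSPOD, which combines a Fourier transform with quantum PCA. They matched its polylogarithmic scaling classically, using sample-and-query (SQ) access, when every time series is Fourier-sparse. Their work leads to two questions.

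First, can the Fourier step ever protect a low-rank PCA from dequantization? Low rank rules out exponential speedups when the classical algorithm has SQ access to the matrix being decomposed [5, 6]. As [4] points out, here it has access only to the untransformed data.

Second, when dequantization is possible, what makes it so? The algorithm of [4] suggests that it is the sparsity of the data.

We show that both answers depend on the symmetry. Section 2.1 extends qSPOD to every finite group. Section 2.2 contains the main theorem: at a suitable inverse-polylogarithmic threshold and precision, classical algorithms need $\tilde\Omega(\mu)$ queries, even for data with concentrated energy. Section 2.3 shows that $\tilde O(D)$ queries suffice in that regime, without sparsity. The bounds meet for every group acting on itself. Section 3 derives the resulting dichotomy.

Among earlier SQ lower bounds, Chakrabarti, Herman, Kim and Ozgul [7] prove a nearly quartic separation for sampling a principal component. Grønlund and Larsen [8] prove an exponential one for sparse linear systems, which have high rank. Fourier transforms are known to give large separations for oracle problems such as Forrelation [9, 10], and superpolynomial ones over general finite groups [11]. These results do not determine the cost of estimating SPOD energies. Closest in technique is Liu's lower bound for single-copy estimation of state moments [12]. It interpolates along the same moment-matched path of spectra that we use, with a fixed number of modes and a different measurement model. Our determinant identity (4) lets the number of modes grow, which is what makes the bound nearly linear.

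## 2 Results

We normalize $\|Q\|_F=1$, so the energies sum to one. Logarithms are to base two, $\|\cdot\|$ is the Euclidean or operator norm, and tildes hide factors polylogarithmic in $M,L,N$ and $1/\epsilon$.

**Problem 1 (SPOD with symmetry).** *Given $0<\epsilon\le\tau<1$ and access to $Q$, output a list of pairs $(k,\tilde\lambda)$ such that, with probability at least $2/3$:*

1. *every energy $\lambda_{k,r}\ge\tau$ is within $\epsilon$ of a listed value with label $k$;*
2. *every listed value with label $k$ is within $\epsilon$ of an eigenvalue of $C_k$.*

As in [4], the guarantee concerns energies and labels. We comment on the modes after each algorithm.

**Assumption 1 (Energy concentration).** *The threshold satisfies $\tau\ge1/\mathrm{polylog}(MN)$, and the energies that are at least $\tau$ sum to at least $1-\delta$, for a fixed $\delta\in(0,1)$.*

**Assumption 2 (Access).** *A quantum query applies a unitary $U_Q$ with $U_Q|0\rangle=\sum Q_{mlx}|m,l,x\rangle$, or its inverse, possibly controlled. A classical query reads an entry of $Q$. Alternatively, it fixes any subset of the three indices and returns either the norm of the resulting subarray or a position sampled in proportion to its squared entry.*

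The group and its action are known to both kinds of algorithm.

### 2.1 Quantum SPOD on a group

The construction of [4] carries over directly. Apply $U_Q$ and the transform (1), and copy $k$ to an ancilla. Tracing out that copy, the block index and the $d_k$-dimensional column index leaves

$$\sigma=\bigoplus_kC_k .$$

A unitary preparing a purification of $\sigma$ gives an exact block-encoding of $\sigma$ with two queries [13, Lemma 45]. Hamiltonian simulation [13] and phase estimation then measure its eigenvalue to precision $\epsilon$, with failure probability $\beta$, using $\epsilon^{-1}\mathrm{polylog}(2/\epsilon\beta)$ queries.

Applied to $\sigma$ itself, this measurement samples each labeled energy with probability $\lambda_{k,r}$. There are at most $1/\tau$ energies to find. So $O(\tau^{-1}\log(2/\tau))$ repetitions suffice, with $\beta$ a small multiple of $\tau^2$.

**Result 1 (Quantum upper bound).** *For every finite transitive action, Problem 1 can be solved with $(\epsilon\tau)^{-1}\mathrm{polylog}(2/\epsilon)$ quantum queries.*

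Each measurement also leaves a state concentrated on modes near the reported energy. The algorithm is gate-efficient whenever (1) is, for example for $S_n$ acting on itself [14].

A simpler example comes from kinetic data $f(x,v,t)$ on $\mathbb Z_n^3$, with $n$ prime. The *Galilean group*, consisting of the maps

$$(x,v,t)\mapsto(x+wt+a,\ v+w,\ t+b),$$

acts simply transitively. Apply ordinary Fourier transforms in $x$ and $t$, obtaining a wavenumber $k$ and a frequency $\omega$. For $k\ne0$, replace $v$ by the Doppler-shifted frequency $\nu=\omega+kv$. The action becomes

$$\tilde f(k,\nu,\omega)\mapsto e^{-2\pi i(ka+\omega b)/n}\,\tilde f(k,\nu,\omega+kw).$$

This is irreducible on the $\omega$ register and trivial on the $\nu$ register. For $k=0$, a Fourier transform in $v$ completes the decomposition. Thus $D=\mu=n$, and the transform needs only cyclic Fourier transforms and modular arithmetic.

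### 2.2 Limits of dequantized SPOD

We construct two ensembles of low-rank signals with different leading energies. We first show that noisy linear measurements cannot tell them apart, and then reduce SQ access to such measurements.

**A path of spectra.** For an integer $p\ge2$ and $\theta\in[0,\pi]$, put

$$\lambda_j(\theta)=\frac1p\Big(1+\cos\frac{\theta+2\pi j}{p}\Big),\quad 0\le j<p,\qquad P_\theta(t)=\prod_j\big(1+\lambda_j(\theta)t\big).$$

The weights are nonnegative and sum to one. The numbers $p\lambda_j-1$ are the roots of $T_p(t)-\cos\theta$, where $T_p$ is the Chebyshev polynomial. Among the elementary symmetric functions of the weights, only the product therefore depends on $\theta$. Hence

$$\partial_\theta P_\theta(t)=\kappa(\theta)t^p,\qquad |\kappa(\theta)|=2(2p)^{-p}\sin\theta. \tag{2}$$

The largest weights at $\theta=0$ and $\theta=\pi$ differ by $(1-\cos(\pi/p))/p\ge4/p^3$.

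For $\mu\le d$, take independent circular complex Gaussian vectors $u_j\in\mathbb C^\mu$ and $v_j\in\mathbb C^d$, with covariances $I/\mu$ and $I/d$. Set

$$X_\theta=\sum_j\sqrt{\lambda_j(\theta)}\,u_jv_j^\dagger .$$

We use the following standard estimate.

**Lemma 1.** *Let $z_1,\dots,z_q$ be independent standard real Gaussians. Let $B_i\in\mathbb C^{\mu\times d}$ be determined by $z_1,\dots,z_{i-1}$, with $\|B_i\|\le a$. For an absolute constant $c_0$ and all integers $j\ge1$,*

$$\mathbb E\Big\|\sum_iz_iB_i\Big\|^{2j}\le\big(c_0qa^2(j+\log2d)\big)^j .$$

*Proof.* Let $H_i$ be the Hermitian dilation of $B_i$. Given the past, $\mathbb Ee^{tz_iH_i}\preceq e^{t^2a^2/2}I$. Repeated use of the Golden–Thompson inequality gives $\mathbb E\operatorname{tr}\exp(t\sum_iz_iH_i)\le2d\,e^{qt^2a^2/2}$. The norm therefore exceeds $u$ with probability at most $2d\,e^{-u^2/(2qa^2)}$. Integrate this tail. ∎

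**Lemma 2.** *Suppose an algorithm adaptively chooses $q$ matrices $B_i$ with $\|B_i\|\le a$ and observes $\operatorname{Re}\operatorname{tr}(B_i^\dagger X)+z_i$, with independent standard Gaussian noise. There is an absolute constant $c_1>0$ such that, if*

$$qa^2(p^2+\log2d)\le c_1d\,\mu^{1-1/p},$$

*then its acceptance probabilities on $X_0$ and $X_\pi$ differ by at most $0.02$.*

*Proof.* We may take the algorithm to be deterministic. Let $\alpha\in\{0,1\}$ be its output and $F(X)=\mathbb E_X\alpha$. We bound certain derivatives of $F$, and then show that only those derivatives contribute along the path.

Put $\ell_i=\operatorname{Re}\operatorname{tr}(B_i^\dagger H)$. The likelihood ratio between inputs $X+H$ and $X$ is $\exp\sum_i(z_i\ell_i-\ell_i^2/2)$. For fresh standard Gaussians $z_i'$ we have $e^{-\ell_i^2/2}=\mathbb Ee^{\mathrm iz_i'\ell_i}$. Therefore

$$F(X+H)=\mathbb E_X\big[\alpha\,e^{\operatorname{tr}(YH^\dagger)+\operatorname{tr}(ZH)}\big],$$

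where $Y=\frac12\sum_i(z_i+\mathrm iz_i')B_i$ and $Z=\frac12\sum_i(z_i+\mathrm iz_i')B_i^\dagger$. In particular, $F$ is smooth and each of its derivatives is bounded.

Define a $\mu\times\mu$ matrix of differential operators, using Wirtinger derivatives:

$$\Delta_{rr'}=\frac1{\mu d}\sum_{s=1}^d\frac{\partial^2}{\partial\bar X_{rs}\,\partial X_{r's}} .$$

Its matrix powers satisfy $(\Delta^jF)(X)=(\mu d)^{-j}\mathbb E_X[\alpha(YZ)^j]$. Lemma 1 applies to both the unprimed and the primed sums. For small enough $c_1$ it gives, for every $X$,

$$\|(\Delta^jF)(X)\|\le\beta^j\quad(1\le j\le2p^2),\qquad \beta=\tfrac1{10}\mu^{-1/p}. \tag{3}$$

Next, the Taylor coefficients of $1/P_\theta$ have modulus at most one, because the weights sum to one. Truncating the series gives

$$\frac{t^p}{P_\theta(t)}=S_\theta(t)+\frac{R_\theta(t)}{P_\theta(t)} .$$

Here $S_\theta$ has terms of degrees $p,\dots,p^2+p-1$, with coefficients of modulus at most one. The polynomial $R_\theta$ has terms of degrees $p^2+p,\dots,p^2+2p-1$, with coefficients of modulus at most $P_\theta(1)\le e$.

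Let $\Gamma=\prod_j(\mu u_ju_j^\dagger)$. We claim that

$$\mathbb EF(X_\pi)-\mathbb EF(X_0)=-\int_0^\pi\kappa(\theta)\,\mathbb E\operatorname{tr}\Big[\big(S_\theta(-\Delta)F\big)(X_\theta)+\Gamma\,\big(R_\theta(-\Delta)F\big)(X_\theta)\Big]d\theta. \tag{4}$$

First replace $F$ by a plane wave $\phi(X)=\exp(2\mathrm i\operatorname{Re}\operatorname{tr}\Xi^\dagger X)$. Then $-\Delta\phi=K\phi$, where $K=\Xi\Xi^\dagger/(\mu d)\succeq0$. Averaging $\phi(\sqrt\lambda uv^\dagger)$ over $v$ gives $e^{-\lambda\mu\,u^\dagger Ku}$. Gaussian integration over $u$, and independence of the $p$ terms, now give

$$\mathbb E\phi(X_\theta)=\frac1{\det P_\theta(K)},\qquad \mathbb E[\Gamma\phi(X_\theta)]=\frac{P_\theta(K)^{-1}}{\det P_\theta(K)} .$$

By (2), the derivative of the first expression is

$$-\kappa(\theta)\,\frac{\operatorname{tr}[K^pP_\theta(K)^{-1}]}{\det P_\theta(K)}=-\kappa(\theta)\,\frac{\operatorname{tr}[S_\theta(K)+P_\theta(K)^{-1}R_\theta(K)]}{\det P_\theta(K)} .$$

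This proves (4) for plane waves. Fourier inversion extends it to Schwartz functions. Smooth cutoffs and dominated convergence extend it to $F$.

Finally, the expected trace norm of $\Gamma$ is at most $\mu^p$, and $\int_0^\pi|\kappa|\le1$. By (3), the right side of (4) has modulus at most

$$\mu\sum_{j\ge p}\beta^j+e\mu^p\sum_{j\ge p^2+p}\beta^j\le0.02 .\qquad∎$$

**The hard data.** Choose $k$ with $\mu_k=\mu$ and write $d=d_k$, so that $N\ge\mu d\ge\mu^2$. Fix $2\le p\le\log\mu$ and put

$$\tau_0=\frac{\delta}{8p},\qquad\epsilon_0=\frac{\delta}{8p^3},\qquad q_0=\Big\lfloor\frac{c\,\mu^{1-1/p}}{\log^4N}\Big\rfloor .$$

In the rest of this subsection implicit constants may depend on $\delta$, and $c>0$ is sufficiently small in terms of them. We will show that $q_0$ queries are needed. We may assume $q_0\ge1$, so that $\mu\ge c^{-1}\log^4N$.

It suffices to treat $M=L=1$, since larger arrays can be padded with zeros. For $\theta\in\{0,\pi\}$ define

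$$f(x)=\sqrt{2d}\,\operatorname{Re}\operatorname{tr}\big(A_k(x)^\dagger X_\theta\big),\qquad f^\circ=\frac{\sqrt Nf}{\|f\|},\qquad y=f^\circ+\varsigma z,\qquad Q=\frac y{\|y\|},$$

where $z\in\mathbb R^\Omega$ is standard Gaussian and $\varsigma^2=\delta/4$.

We first compute the energies. Let $k'$ label the complex conjugate of $\rho_k$, where possibly $k'=k$. There are fixed unitaries $S,T$ with $\overline{A_k(x)^\dagger}=TA_{k'}(x)^\dagger S$. Thus $\hat f/\sqrt N$ is the sum of $X_\theta/\sqrt2$ in block $k$ and $S\bar X_\theta T/\sqrt2$ in block $k'$.

This matrix factors as $U\Lambda V^\dagger$. The diagonal matrix $\Lambda$ contains each $\sqrt{\lambda_j/2}$ twice. The columns of $U$ are $u_j$ and $S\bar u_j$, and those of $V$ are $v_j$ and $T^\dagger\bar v_j$, each placed in its block. Every entry of $U^\dagger U-I$ and $V^\dagger V-I$ has second moment at most $2/\mu$, also when $k'=k$. With probability $0.999$, all singular values of $U$ and $V$ are therefore $1+O(p/\sqrt\mu)$.

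Given the $u_j$, each $f(x)$ is Gaussian with variance $\sum_j\lambda_j\|u_j\|^2$. A union bound then shows that, with probability $0.995$,

$$\|f\|/\sqrt N=1+O(p/\sqrt\mu),\qquad\|f\|_\infty=O(\sqrt{\log N}). \tag{5}$$

By Lemma 1 and standard Gaussian estimates, the following also hold, except with probability $0.005$:

- blocks $k$ and $k'$ of $\hat z/\sqrt N$ have norm $O(\sqrt{d\log N/N})=O(\sqrt{\log N/\mu})$;
- $\|z\|_\infty=O(\sqrt{\log N})$;
- $\|y\|^2=(1+\varsigma^2)N+O(\sqrt N)$.

On these events, Weyl's inequality shows that $Q$ has $2p$ energies equal to the numbers $\lambda_j/(2+2\varsigma^2)$, each taken twice, up to an error

$$O\big((p+\sqrt{\log N})/\sqrt\mu\big)\le\epsilon_0 .$$

Moreover, $\lambda_{k,1}$ is within $\epsilon_0$ of the largest of these numbers. The energies that are at least $\tau_0$ sum to at least $1-\delta/4-2p(\epsilon_0+\tau_0)\ge1-\delta$. Also $\lambda_{k,1}\ge\tau_0$, and its target values for $\theta=0$ and $\theta=\pi$ differ by at least $1.6/p^3>4\epsilon_0$.

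Now suppose an algorithm solves Problem 1 on such inputs with $q_0$ queries, for some $\tau\le\tau_0$ and $\epsilon\le\epsilon_0$. Thresholding its largest output with label $k$ gives a test whose acceptance probabilities in the two cases differ by at least $0.32$. We modify this test three times. Each modification changes each acceptance probability by at most $0.03$.

**Removing the samples.** Give the test $t=\|y\|^2$ and entry access to $y$. With probability $0.99$ we have $\|y\|_\infty^2=O(\log N)$ and $t\ge N/2$. Rejection sampling from uniform points then simulates a sample with $O(\log N)$ expected queries. By Markov's inequality, we can stop after $q=O(q_0\log N)$ queries at a further loss of $0.01$. We may assume that exactly $q\le N/2$ distinct points are queried.

**Removing the norm.** The exact value of $t$ could reveal information about $\theta$, so we show that it can be replaced by an independent sample. Fix the test's coins and an $X_\theta$ satisfying (5). For $\mathcal S\subset\Omega$, let $h_{\mathcal S}$ be the density of $\sum_{x\notin\mathcal S}y_x^2$. Since $\|f^\circ\|^2=N$, the density $h=h_\emptyset$ depends only on $N$ and $\varsigma$.

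The value $t$ and the answers $w\in\mathbb R^q$ determine the queried set $\mathcal S=\{x_1,\dots,x_q\}$. Put $\Pi_t(w)=\prod_i\varphi(w_i-f^\circ(x_i))$, where $\varphi$ is the density of $\mathcal N(0,\varsigma^2)$. The joint density of $(t,w)$ is $\Pi_t(w)h_{\mathcal S}(t-\|w\|^2)$. If $t$ is instead drawn independently from $h$, the joint density is $\Pi_t(w)h(t)$.

The characteristic function of $y_x^2$ has modulus at most $(1+4\varsigma^4u^2)^{-1/4}$. Hence

$$\|h_{\mathcal S}'\|_\infty\le\frac1{2\pi}\int|u|\,(1+4\varsigma^4u^2)^{-N/8}\,du=O(1/N).$$

For each fixed $\mathcal S$ we have $h(t)=\mathbb E\,h_{\mathcal S}(t-\sum_{x\in\mathcal S}y_x^2)$. By (5), it follows that

$$|h_{\mathcal S}(t-\|w\|^2)-h(t)|=O\big((\|w\|^2+q\log N)/N\big).$$

Under $\Pi_t$, the mean of $\|w\|^2$ is $O(q\log N)$. In both experiments, $t$ lies in a fixed interval of length $O(\sqrt N)$ with probability $0.99$. Their total variation distance is thus at most $0.01+O(q\log N/\sqrt N)\le0.02$. The test can now draw $t$ by itself.

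**Removing the rescaling.** Replace $f^\circ$ by $f$. For each $X_\theta$ satisfying (5), the chain rule bounds the relative entropy between the two transcripts by

$$\frac{q\|f-f^\circ\|_\infty^2}{2\varsigma^2}=O\Big(\frac{qp^2\log N}{\mu}\Big)=O(c).$$

By Pinsker's inequality, their total variation distance is at most $0.02$.

The resulting test still separates the two cases by $0.32-0.18=0.14$. After division by $\varsigma$, its observations are those of Lemma 2, with $B_i=\sqrt{2d}\,A_k(x_i)/\varsigma$. Moreover, $qa^2(p^2+\log2d)=O(c\,d\mu^{1-1/p})$. For small $c$ this contradicts Lemma 2, and we have proved the main theorem.

**Result 2 (Classical lower bound).** *For every $\delta\in(0,1)$ there is $c_\delta>0$ with the following property. Take any finite transitive action, any integer $2\le p\le\log\mu$, and parameters $\tau\le\delta/(8p)$ and $\epsilon\le\min\{\tau,\delta/(8p^3)\}$. Every adaptive randomized algorithm for Problem 1 needs at least*

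$$\Big\lfloor c_\delta\,\frac{\mu^{1-1/p}}{\log^4N}\Big\rfloor$$

*SQ queries. This holds under the promise that at most $2p$ energies, each at least $\tau$, sum to at least $1-\delta$.*

For fixed $p$, the threshold and precision can be constants, and the quantum algorithm then makes $O(1)$ queries. For $p=\lfloor\log\mu\rfloor$, they can be inverse polylogarithms, and the lower bound is $\tilde\Omega(\mu)$.

The precision imposes a separate, elementary bound. Let $\tau\le1/2$, $\epsilon\le\delta/32$, and let $N\epsilon^2$ exceed a large constant. Take $Q_x=\pm N^{-1/2}$, with independent signs of mean either $1-\delta/4$ or $1-\delta/4+4\epsilon$. Samples are then uniform, and the energy of the trivial representation is the square of the average sign. With high probability this energy exceeds both $1-\delta$ and $\tau$, and an estimate within $\epsilon$ identifies the bias. Each query contributes relative entropy $O(\epsilon^2)$, so $\Omega(\epsilon^{-2})$ queries are necessary.

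### 2.3 Dequantized SPOD without sparsity

For the upper bound we never compute an individual Fourier coefficient accurately. We use unbiased estimates that are accurate in operator norm, for all labels at once. The ingredients are row and column sampling [15], entrywise sparsification [16], and polynomial iteration with sketches [17].

Write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. For independent centered random matrices $Z_i$ with both dimensions at most $n$, the matrix Rosenthal inequality [18, Theorem I] states that

$$\Big\|\sum_iZ_i\Big\|_{L^2}=O\Big(\sqrt{v\log2n}+\log(2n)\,\big(\mathbb E\max_i\|Z_i\|^2\big)^{1/2}\Big), \tag{6}$$

where $v=\max\{\|\sum_i\mathbb EZ_iZ_i^\dagger\|,\|\sum_i\mathbb EZ_i^\dagger Z_i\|\}$.

A *snapshot array* is obtained by drawing $s$ blocks $l_j$ with probabilities $\|Q_{*l*}\|_F^2$ and setting

$$R_{mjx}=\frac{Q_{ml_jx}}{\sqrt s\,\|Q_{*l_j*}\|_F}.$$

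Let $\hat R=\bigoplus_k\hat R_k$, so that $\|\hat R\|\le1$. The matrix $\hat R\hat R^\dagger$ is an average of $s$ independent density matrices with mean $\sigma$. Bounding its variance in Frobenius norm gives

$$\|\hat R\hat R^\dagger-\sigma\|_{L^2}\le s^{-1/2}. \tag{7}$$

**Lemma 3.** *For any two fixed snapshot arrays $R,R'$, possibly equal, $O(Ds^2\log(sN))$ queries produce a block-diagonal matrix $\Theta$ with*

$$\mathbb E\Theta=\hat R'^\dagger\hat R,\qquad\|\Theta-\hat R'^\dagger\hat R\|_{L^2}\le\gamma:=c_2/\sqrt s,$$

*where $c_2\ge1$ is an absolute constant.*

*Proof.* Concatenate the arrays into $P=[R',R]/\sqrt2$. The target is twice a submatrix of $\hat P^\dagger\hat P$. Draw $2s$ variables $m_i$ with probabilities $\|P_{m**}\|_F^2$, by choosing a uniform block and sampling within it. Set

$$W_{ijx}=\frac{P_{m_ijx}}{\sqrt{2s}\,\|P_{m_i**}\|_F}.$$

Then $\|W\|_F=1$. As in (7), $\hat W^\dagger\hat W$ is unbiased for $\hat P^\dagger\hat P$, with $L^2$ error at most $s^{-1/2}$. After $O(s^2)$ norm queries we have SQ access to $W$.

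Draw $(i,j,x)$ with probability $w=\frac12W_{ijx}^2+\frac1{8s^2N}$, and put

$$Z=\frac{W_{ijx}}w\bigoplus_k\sqrt{d_k/N}\;e_ie_j^\top\otimes A_k(x).$$

Then $\mathbb EZ=\hat W$. Since $w\ge|W_{ijx}|/(2s\sqrt N)$, we have $\|Z\|\le2s\sqrt D$. Since $w\ge W_{ijx}^2/2$, both $\mathbb EZZ^\dagger$ and $\mathbb EZ^\dagger Z$ have norm at most $4sD$. The dimensions of $Z$ are at most $2sN$.

By (6), an average of $\lceil Ds^2\log(4sN)\rceil$ copies of $Z$ has $L^2$ error $O(s^{-1/2})$. Take two such averages $Z_1,Z_2$, independent given $W$. Then $Z_1^\dagger Z_2$ is unbiased for $\hat W^\dagger\hat W$, with $L^2$ error $O(s^{-1/2})$. ∎

Taking $R'=R$ and $s$ a large multiple of $\epsilon^{-2}$ already solves Problem 1 with $\tilde O(D\epsilon^{-4})$ queries, by (7) and Weyl's inequality. To reach $\epsilon^{-2}$, we keep $s$ small and average many runs.

**A filter.** Let $J$ be a sufficiently large integer multiple of $\lceil\log(2/\epsilon)\rceil$, and put

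$$b=\lceil2\tau^{-1}\ln(2J)\rceil,\qquad\eta=\frac\epsilon{200b},\qquad\chi(\lambda)=\big(1-(1-\lambda)^b\big)^J .$$

Then $\chi\ge1/2$ on $[\tau/2,1]$, and $0\le\chi\le2^{-J}\le\eta$ on $[0,1/(2b)]$.

Let $K=bJ+1$, and choose $s=O(K^4)$ so that $40\gamma K^2\le1$. Draw one snapshot array and call its transform $V$. By (7), with probability $0.99$ we have $\|VV^\dagger-\sigma\|\le1/(4b)$. We condition on such a $V$ and estimate

$$\Phi_0=V^\dagger\chi(\sigma)V,\qquad\Phi_1=V^\dagger\sigma\chi(\sigma)V .$$

Intermediate matrices are stored as formal sums $Y=\sum_a\hat R^{(a)}B_a$, with weight $|Y|=\sum_a\|B_a\|\ge\|Y\|$. To multiply $Y$ by $\sigma$, draw a fresh snapshot array $R'$ and fresh estimates $\Theta_a$ of $\hat R'^\dagger\hat R^{(a)}$. Return $\hat R'B'$, where $B'=\sum_a\Theta_aB_a$. Given the past, the result has mean $\sigma Y$, and

$$\|B'-\hat R'^\dagger Y\|_{L^2}\le\gamma|Y|,\qquad\|\hat R'B'-\sigma Y\|_{L^2}\le2\gamma|Y|. \tag{8}$$

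One round performs $b$ updates $Y\leftarrow Y-\sigma Y$ and keeps the sum of the $b$ products. In exact arithmetic this applies $I-(I-\sigma)^b$. Starting from $V$, we perform $J$ rounds and one further multiplication. These $K$ multiplications give unbiased estimates of $\chi(\sigma)V$ and $\sigma\chi(\sigma)V$.

We claim that every coefficient matrix has $L^2$ norm at most $3$. Suppose this holds so far. Each formal sum has at most $K$ terms, so its weight has $L^2$ norm at most $3K$. By (8), each multiplication has introduced an $L^2$ error of at most $6\gamma K$. Later steps multiply that error by products of $\sigma$, $I-\sigma$ and $I-(I-\sigma)^b$, all of which are contractions. The current $Y$ thus satisfies $\|Y\|_{L^2}\le1+6\gamma K^2\le2$. Then (8) gives $\|B'\|_{L^2}\le2+3\gamma K\le3$, proving the claim.

Using Lemma 3 once more, with $V$ in place of $\hat R'$, gives unbiased estimates of $\Phi_0$ and $\Phi_1$ with $L^2$ norm at most $3$. Average $O(\eta^{-2}\log^2(sN))$ independent runs and take Hermitian parts. By (6), the results $\tilde\Phi_0,\tilde\Phi_1$ both have error at most $\eta$ with probability $0.99$. The total number of queries is

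$$\tilde O(\eta^{-2}K^2Ds^2)=\tilde O(D\epsilon^{-2}\tau^{-12}).$$

**Reading off the energies.** For $t\in[\tau/2,1]$, let $n_k(t)$ count the eigenvalues above $2\eta$ in block $k$ of $\tilde\Phi_1-t\tilde\Phi_0$. We claim that

$$\#\{r:\lambda_{k,r}\ge t+\epsilon/4\}\le n_k(t)\le\#\{r:\lambda_{k,r}>t\}. \tag{9}$$

That block is within $2\eta$ of $\Psi=V_k^\dagger(C_k-t)\chi(C_k)V_k$. The matrix $\Psi$ has no more positive eigenvalues than $C_k-t$, which gives the upper bound.

For the lower bound, let $\Pi$ project onto the eigenvalues of $C_k$ that are at least $1/(2b)$. Then $\Pi V_kV_k^\dagger\Pi\succeq\Pi/(4b)$. Take $w$ in the span of the eigenvectors with eigenvalue at least $t+\epsilon/4$, and put $u=(\Pi V_k)^+w$. We have $\Pi V_ku=w$ and $\|u\|^2\le4b\|w\|^2$. Therefore

$$u^\dagger\Psi u\ge\frac\epsilon8\|w\|^2-\eta\|u\|^2\ge5\eta\|u\|^2 .$$

The min–max principle completes the proof of (9).

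Let $t$ range over the grid $\tau/2+(\epsilon/4)\mathbb Z_{\ge0}$ within $[0,1]$. For each $(k,r)$, report the largest $t$ with $n_k(t)\ge r$, if there is one. By (9), every reported value is within $\epsilon/2$ of $\lambda_{k,r}$, and every energy at least $\tau$ is reported.

**Running time for ordinary SPOD.** For $G=\Omega=\mathbb Z_N$, every block computed above has dimensions $O(s)$. It remains to find a short list containing all $k$ with $\operatorname{tr}C_k\ge\tau$. We use a tree search in the manner of [19, 20].

Sample $(m,l,x)$ with probability $Q_{mlx}^2$. For any shift $h$, the ratio $Q_{ml,x+h}/Q_{mlx}$ has second moment at most one and mean $\sum_k\operatorname{tr}(C_k)e^{2\pi\mathrm ikh/N}$. Let $h$ be the difference of two independent uniform elements of $\{0,\dots,H-1\}$, and multiply the ratio by $e^{-2\pi\mathrm iah/H}$. This gives an unbiased estimate of

$$w_H(a)=\sum_k\operatorname{tr}(C_k)\,\Big|\frac1H\sum_{j=0}^{H-1}e^{2\pi\mathrm ij(k/N-a/H)}\Big|^2,\qquad a\in\mathbb Z_H .$$

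These weights sum to one. If $a/H$ is within $1/(2H)$ of $k/N$ modulo one, then $w_H(a)\ge(4/\pi^2)\operatorname{tr}C_k$.

Start from $H=1$, $a=0$. Estimate each candidate's weight to within $0.1\tau$ by a median of means, and keep those with estimate at least $0.3\tau$. At most $5/\tau$ survive. Double $H$ and replace each survivor $a$ by $2a-1,2a,2a+1$. By induction, a nearest grid point to each required frequency survives at every level. Once $H\ge N$, each survivor accounts for at most two such frequencies. The search takes time $\tilde O(\tau^{-3})$, and we run the algorithm above on the resulting $O(1/\tau)$ blocks only.

**Result 3 (Classical upper bound).** *For every finite transitive action and all data, Problem 1 can be solved with*

$$\tilde O\big(D\,\epsilon^{-2}\min\{\epsilon^{-2},\tau^{-12}\}\big)$$

*SQ queries. For $G=\Omega=\mathbb Z_N$, it can be solved in time $\tilde O(\epsilon^{-2}\,\mathrm{poly}(1/\tau))$, with unit-cost queries and arithmetic.*

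Approximate modes come from the same objects. Let $\Theta$ be the Hermitian part of the estimate of $V^\dagger V$ from Lemma 3, and let $u$ be the $r$th unit eigenvector of $\Theta_k$. By (7) and Weyl's inequality, with probability $0.9$ the vector $\psi=V_ku$ satisfies

$$\|\psi\|^2=\lambda_{k,r}+O(\gamma),\qquad\|C_k\psi-\lambda_{k,r}\psi\|=O(\gamma).$$

It is represented by its coefficients on $s$ data blocks.

## 3 Conclusion

| Group acting on itself | $D$ | Quantum queries | Classical SQ queries |
|---|---|---|---|
| Cyclic (ordinary SPOD) | $1$ | $\mathrm{polylog}\,N$ | $\mathrm{polylog}\,N$ |
| Dihedral | $\le2$ | $\mathrm{polylog}\,N$ | $\mathrm{polylog}\,N$ |
| Galilean | $N^{1/3}$ | $\mathrm{polylog}\,N$ | $\tilde\Theta(N^{1/3})$ |
| Symmetric | $N^{1/2-o(1)}$ | $\mathrm{polylog}\,N$ | $N^{1/2-o(1)}$ |
| Any finite group | $D$ | $\mathrm{polylog}\,N$ | $\tilde\Theta(D)$ |

*Table 1: Query complexity of Problem 1 under Assumption 1, with $N=|G|$, $\tau=\delta/(8\log N)$ and $\epsilon=\delta/(8\log^3N)$.*

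The parameter $D$ measures how far a group is from being abelian. Every abelian subgroup has index at least $D$. Conversely, Cossey, Halasi, Maróti and Nguyen proved that some abelian subgroup has index at most $D^8$ [21, Theorem 8]. The query bounds in Results 1 and 3 do not depend on $M$ or $L$. Combining them with Result 2 for $p=2$ gives a dichotomy.

**Result 4 (Dichotomy).** *Consider a family of finite groups, each acting on itself. If they have abelian subgroups of index $\mathrm{polylog}|G|$, then Problem 1 takes $\mathrm{poly}(1/\epsilon,\log|G|)$ classical queries. Otherwise, at a sufficiently small constant threshold and precision and under Assumption 1, it takes $O(1)$ quantum queries and has no classical algorithm with $\mathrm{polylog}|G|$ queries.*

For ordinary SPOD under Assumption 1, the classical cost is $\tilde O(\epsilon^{-2})$, against $\tilde O(\epsilon^{-1})$ for qSPOD. The advantage of qSPOD is thus at most quadratic up to polylogarithmic factors, although these include a large power of $1/\tau$. For Galilean symmetry on kinetic data, one Doppler shift added to essentially the same circuit gives an exponential advantage.

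These separations concern queries. They exclude the cost of building the access model, and the hard inputs are synthetic low-rank signals in white noise. For actions with stabilizers, our bounds $\tilde\Omega(\mu)$ and $\tilde O(D)$ need not meet. Closing that gap, and treating continuous symmetries such as rotations of the sphere, remain open.
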